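# Keyless Covert Communication over Two-Way Noisy Channels: Innocent Traffic in Place of a Secret Key

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-way covert communication requires a secret key when the warden's channel is much better than the receiver's. We study whether a noisy return link, which the warden also monitors, removes this requirement. Each link is a discrete memoryless channel with positive transition probabilities. The warden has independent noise and never sees an output that is impossible under innocent behavior. A link is *quiet* if its innocent input is a fixed symbol, and *busy* if its innocent input is i.i.d. traffic of full support. We show that with $j$ busy links, no key and no public channel, the number of covert bits in $n$ channel uses obeys an $n^{j/2}$ law. For $j=1$, this order is achievable against every such warden. For $j=2$, it is achievable if and only if the warden is noisy, however slightly, on at least one link. Against sufficiently accurate wardens no number of rounds improves these orders, and for $j=0$ not one bit can be sent. For Gaussian links, one of which is busy and read by the warden without noise, we find the exact keyless capacity when the forward link is busy. When the return link is the busy one and the warden hears the forward link better than the receiver, we give bounds that meet as the return signal-to-noise ratio grows.

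## I. Introduction

Two users who wish to hide the existence of a conversation can exchange on the order of $\sqrt n$ bits over $n$ uses of a noisy channel [2]–[4]. They can exchange on the order of $n$ bits if they are expected to send random traffic in any case [5]. In both settings they generally need a secret key. Bloch [1] determined its size in the square-root regime by means of channel resolvability: the codebook must be too large for the warden to decode, and the key must supply whatever part of its index the receiver cannot decode. Against a strong warden, the key is therefore longer than the message, and the users must have met secretly beforehand.

For secrecy alone, this obstacle was removed by Maurer [6] and by Ahlswede and Csiszár [7], who showed that public discussion defeats an eavesdropper with a better channel. Covert and stealthy versions of key generation [8], [9] also rely on a noiseless public channel. When only secrecy is required, error-control coding builds such a channel from a noisy one (see [10] for two-way wiretap channels). Under a covertness constraint this step is circular, because the redundancy of the code is exactly what a strong warden detects. Existing work on covert two-way channels [11] gives the users the better channels, and other keyless schemes use channel state information [12] or computational assumptions [13].

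We consider two users who are connected only by two noisy links, on both of which the warden may have an arbitrarily large advantage. Under the assumptions of Section III, which include independent noise at the warden, we prove the following.

- If one link is quiet and the other carries innocent traffic, on the order of $\sqrt n$ covert bits can be sent in either direction without a key (Theorems 2 and 3). In particular, the square-root law of [1] holds with no key and no channel advantage once the return link is busy.
- If both links are busy, a positive keyless rate is achievable if and only if the warden is noisy on one of them (Theorem 4 and Section VI-C).
- Against sufficiently accurate wardens these orders are optimal among all interactive schemes. If both links are quiet, the key must remain proportional to the message (Theorems 5 and 6).
- For Gaussian links, with the busy forward link read by the warden without noise, the keyless capacity is the forward signal-to-noise ratio times the keyed covert capacity of the quiet *return* link. We also bound the capacity in the opposite direction (Theorem 7).

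The schemes use receiver noise as a one-time pad, as in [6], but send the result uncoded in place of innocent traffic. The main technical difficulty lies in the converse. Two quiet users can covertly build up on the order of $\sqrt n$ nats of secret correlation, so the usual bounds for key agreement cannot rule out communication. We show that this correlation is unusable by coupling several copies of each user with maximum entropy.

Section II fixes notation, and Section III gives the model and the main theorem. Sections IV and V present the schemes, Section VI the converses, and Section VII the Gaussian case.

## II. Notation

Logarithms are natural. We write $\mathbb D$, $\mathbb V$ and $\chi^2$ for relative entropy, total variation and chi-squared divergence, and recall that $2\mathbb V^2\le\mathbb D\le\log(1+\chi^2)$. Entropy, binary entropy and mutual information are $\mathbb H$, $\mathbb H_b$ and $\mathbb I$. Boldface denotes vectors of length $n$. A divergence whose argument is a conditional law is averaged over the conditioning variables. A *sign* is a random variable with values in $\{-1,1\}$.

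## III. Covert communication over two-way noisy channels

A forward link $f$ leads from Alice to Bob, and an independent return link $r$ from Bob to Alice. We omit these labels when discussing one link. Alphabets are finite except in Section VII. On input $x$, the receiver observes $Y\sim P_x$ and the warden, Willie, observes $Z\sim Q_x$. An input law $\nu$ induces output laws $P_\nu$ and $Q_\nu$. An innocent user sends i.i.d. symbols of law $\Pi$, and we set $P_0=P_\Pi$ and $Q_0=Q_\Pi$. We assume the following for each link.

- The link is memoryless, and $Y$ and $Z$ are independent given the input.
- The laws $P_x$ are not all equal, and $P_x(y)\ge p>0$ for all $x,y$. We set $\lambda=\log(1/p)$.
- $Q_x\ll Q_0$ for all $x$.
- The link is either *quiet*, meaning that $\Pi$ is concentrated on one symbol $x_0$, or *busy*, meaning that $\Pi$ has full support.

Alice holds a message $W$ uniform on $M$ values. The users hold independent private seeds $R_A$ and $R_B$, and share a key $S$ uniform on $K$ values. A scheme is *keyless* if $K=1$. The views after $t$ steps are
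$$A_t=(R_A,Y^r_1,\dots,Y^r_t),\qquad B_t=(R_B,Y^f_1,\dots,Y^f_t).$$
The input $X^f_t$ is a function of $(W,S,A_{t-1})$, and $X^r_t$ is a function of $(S,B_{t-1})$. Bob estimates $W$ from $(S,B_n)$, with error probability $P_{\rm err}$. There are finitely many deterministic strategies, so the seeds may be taken finite.

Willie knows the scheme and observes $\mathbf Z=(\mathbf Z^f,\mathbf Z^r)$. Let $\mathbf Q_0$ be the law of $\mathbf Z$ when both users are innocent. A scheme is *$\delta$-covert* if $\mathbb D(P_{\mathbf Z}\Vert\mathbf Q_0)\le\delta$. It is *$\delta$-covert for every message* if the same bound holds given each value of $W$, which also implies $\mathbb I(W;\mathbf Z)\le\delta$.

Willie is *noisy* on a busy link if $\mathbb I(X;Y|Z)>0$ for $X\sim\Pi$, that is, if $P_X$ is not a function of $Z$. This holds whenever all $Q_x(z)$ are positive. He is *$\epsilon$-accurate* if, on each link, some function of $Z$ recovers every input with error probability at most $\epsilon$. He can be noisy and arbitrarily accurate at the same time.

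**Theorem 1.** *Fix $\delta\in(0,1]$, and let $j$ be the number of busy links.*

*(a) If $j=1$, or if $j=2$ and Willie is noisy on some link, there are keyless schemes with $P_{\rm err}\to0$ and $\log M=\Omega(n^{j/2})$ that are $\delta$-covert for every message.*

*(b) There is $\epsilon_0>0$, depending only on the users' channels, with the following property. If Willie is $\epsilon_0$-accurate, all keyless $\delta$-covert schemes with $P_{\rm err}\to0$ satisfy $\log M=O(n^{j/2})$. For $j=0$, they have $M=1$ for all large $n$.*

*(c) If $j=2$ and Willie is noisy on neither link, all keyless $\delta$-covert schemes with $P_{\rm err}\to0$ satisfy $\log M=O(1)$.*

Table I compares these orders with those of one-way communication.

**Table I.** Order of $\log M$ against a noisy, $\epsilon_0$-accurate warden.

| Forward | Return | Unlimited key | No key, one-way | No key, two-way |
|---|---|---|---|---|
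| quiet | quiet | $\sqrt n$ | $O(1)$ | $0$ |
| quiet | busy | $\sqrt n$ | $O(1)$ | $\sqrt n$ |
| busy | quiet | $n$ | $O(1)$ | $\sqrt n$ |
| busy | busy | $n$ | $O(1)$ | $n$ |

### A. Reading and sending signs

On each link, fix an output $y^*$ such that $u(x)=P_x(y^*)-P_0(y^*)$ is not identically zero. If Willie is noisy on the link, choose $y^*$ so that $u(X)$ is not a function of $Z$.

To *read a sign*, the receiver draws a sign $G$ with mean $\mathbf 1\{Y=y^*\}-P_0(y^*)$. Then $\mathbb E[G|X,Z]=u(X)$.

To *send a sign* $V$ on a busy link, the transmitter draws the input from $\Pi(x)(1+Vu(x))$. Relative to $P_0$ and $Q_0$, the outputs then have densities $1+V\varphi(Y)$ and $1+V\psi(Z)$, where
$$\varphi(Y)=\mathbb E[u(X)|Y],\qquad\psi(Z)=\mathbb E[u(X)|Z]$$
are computed under innocent traffic. The functions $u,\varphi,\psi$ have mean zero and modulus at most one. Set
$$a=\mathbb E\,u^2,\qquad b=\mathbb E\,\psi^2,\qquad c=\mathbb E\,\varphi^2 .$$
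We have $c>0$ because $\mathbb E[\varphi(Y)\mathbf 1\{Y=y^*\}]=a>0$. If Willie is noisy on the link, then $b<a$.

Sending a uniform sign produces exactly innocent traffic. This suggests the principle behind all our schemes.

> The sender should replace her innocent traffic by her own receiver noise, multiplied by a codeword.

### B. Two preliminary lemmas

**Lemma 1.** *Suppose that a channel with input sign $C$ has output density $1+C\xi$ relative to a fixed law, where $|\xi|\le1$ and $\mathbb E\xi=0$. A code of $L$ independent uniform words of length $N$ has expected error probability at most $L\exp(-N\,\mathbb E\xi^2/4)$.*

*Proof.* The union and Bhattacharyya bounds give $L\big(\tfrac12+\tfrac12\mathbb E\sqrt{1-\xi^2}\big)^N$, and $\sqrt{1-\xi^2}\le1-\xi^2/2$. ∎

**Lemma 2.** *Let $J$ be uniform on $L$ values, and let $\hat J$ differ from $J$ with probability $e$. If $\mathbb D(P_{Z|J}\Vert Q)\le\delta_1$, then*
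$$\mathbb D(P_{\hat JZ}\Vert\mathrm{Unif}\times Q)\le\delta_1+\mathbb H_b(e)+e\log L .$$

*Proof.* The left side equals $\log L-\mathbb H(\hat J|Z)+\mathbb D(P_Z\Vert Q)$. Use $\mathbb H(\hat J|Z)\ge\mathbb H(J|Z)-\mathbb H(J|\hat J)$ and Fano's inequality. ∎

## IV. Keyless covert communication with one busy link

On the quiet link, fix $x_1$ with $u(x_1)\ne0$, and call its transmission a *pulse*. Let $\bar\chi\ge\chi^2(Q_{x_1}\Vert Q_0)$. The schemes of this section depend on Willie's channels only through $\bar\chi$. In particular, he may read the busy link without noise.

In the first scheme of [1], a key of order $\sqrt n\log n$ selects a sparse spreading sequence, which Alice modulates. Here Bob draws that sequence privately and transmits it. Alice modulates everything she receives, without learning where the pulses are.

**Theorem 2.** *Let the forward link be busy and the return link quiet. For $\delta\le1$, $n\ge2$ and every $M$ with*
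$$\log M\le\frac{u_r(x_1)^2\,c_f}{8}\sqrt{\frac{(n-1)\delta}{1+2\bar\chi}},$$
*there is a keyless scheme with $P_{\rm err}\le1/M$ that is $\delta$-covert for every message.*

*Proof.* Let $N=n-1$, $\alpha=\sqrt{\delta/(N(1+2\bar\chi))}$ and $\mu=u_r(x_1)$. At each time $t\le N$, Bob independently sends a pulse with probability $\alpha$, and Alice reads a sign $G_t$. At time $t+1$ she sends the sign $C_t(W)G_t$, where $C(W)$ is a codeword. All other inputs are innocent.

*Reliability.* Relative to the product of the law of $X_t^r$ and $P_0^f$, the pair $(X^r_t,Y^f_{t+1})$ has density $1+C_t\xi$, where
$$\xi=\mu\,\mathbf 1\{X^r_t=x_1\}\,\varphi_f(Y^f_{t+1}).$$
Since $\mathbb E\xi^2=\alpha\mu^2c_f$, Lemma 1 provides a code with $P_{\rm err}\le1/M$.

*Covertness.* Fix a codeword. The pairs $(Z^r_t,Z^f_{t+1})$ are independent. Their density relative to the innocent law is
$$1-\alpha+\alpha\,\frac{Q_{x_1}(Z_t^r)}{Q_0(Z_t^r)}\big(1+C_t\,\mu\,\psi_f(Z^f_{t+1})\big).$$
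Each pair thus has $\chi^2$-divergence at most $\alpha^2(2(1+\bar\chi)-1)=\delta/N$. Summing relative entropies gives the claim. ∎

**Theorem 3.** *Let the forward link be quiet and the return link busy. There is $c_0>0$ such that, for each $\delta\in(0,1]$, keyless schemes achieve $P_{\rm err}\to0$ and, for large $n$, have $\log M\ge c_0\sqrt{n\delta}$ and are $\delta$-covert for every message.*

*Proof.* In the first half of the block, apply Theorem 2 with the roles reversed and budget $\delta/4$. Bob delivers a uniform index $J$ with $L$ values, where $L$ is a power of two and $\log L\ge c_1\sqrt{n\delta}$. Alice's estimate $\hat J$ is wrong with probability at most $1/L$.

*Codebook.* The second half uses the architecture of [1] with pulse-position codewords [15], while Bob behaves innocently. Let $m=\lfloor c_2\sqrt{n\delta}\rfloor$ for a small constant $c_2$, and take $m$ frames of length $d=\lfloor n/(2m)\rfloor$. Draw $L$ independent words, each with one uniformly placed pulse per frame.

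Let $D=\mathbb D(P_{x_1}\Vert P_0)$, and let $M$ be the largest power of two not exceeding $e^{mD/2}$. For small $c_2$ we have $M\le L$. Write $J=(J_1,J_2)$ with $J_1\in\mathbb Z_M$. Alice sends the word with index $(W+\hat J_1,\hat J_2)$.

*Reliability.* Among the $M$ words with second index $J_2$, Bob maximizes the product of $P_{x_1}(Y_t)/P_0(Y_t)$ over the pulse positions. For the transmitted word, this product exceeds $e^{2mD/3}$ with probability tending to one. For any other word, its mean is $(1+\chi^2(P_{x_1}\Vert P_0)/d)^m=O(1)$. By Markov's inequality and a union bound, the expected error probability vanishes.

*Covertness.* Let $\hat Q$ be Willie's law in the second half when the index is uniform. It does not depend on $W$. Its $\chi^2$-divergence from the innocent law is at most
$$\Theta=L^{-2}\sum_{i,i'}(1+\bar\chi)^{o(i,i')}-1\ \ge 0,$$
where $o(i,i')$ counts the common pulses of two words. For small $c_2$ and large $n$,
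$$\mathbb E\,\Theta\le(1+\bar\chi/d)^m-1+(1+\bar\chi)^m/L\le\delta/8 .$$
Hence some reliable codebook has $\Theta\le\delta/4$.

Fix a message, and let $P$ be Willie's law over the whole block. Let $P'$ be the product of the innocent law on the first half and $\hat Q$. Lemma 2 and data processing give $\mathbb D(P\Vert P')\le\delta/4+o(1)$. By the Donsker–Varadhan inequality,
$$\mathbb D(P\Vert\mathbf Q_0)=\mathbb D(P\Vert P')+\mathbb E_P\log\frac{P'}{\mathbf Q_0}\le2\,\mathbb D(P\Vert P')+\log(1+\Theta),$$
which is at most $\delta$ for large $n$. ∎

## V. Keyless covert communication with two busy links

When Bob's traffic is dense, Willie knows almost as much as Bob about the signs that Alice reads. Multiplying many signs, as in Wyner's parity example [14], reduces the knowledge of both exponentially. Willie's decays faster, which eventually outweighs any advantage he has on the forward link.

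**Theorem 4.** *Let both links be busy, and let Willie be noisy on at least one. There are keyless schemes with $\log M=\Omega(n)$ and $P_{\rm err}=e^{-\Omega(n)}$ that are $e^{-\Omega(n)}$-covert for every message.*

*Proof.* Suppose first that Willie is noisy on the return link, so that $b_r<a_r$. Choose an integer $s\ge1$ with
$$\theta:=c_f\,a_r^s/16\ge2b_r^s,$$
and let $N=\lfloor n/(s+1)\rfloor$. Bob sends only innocent traffic, and remembers it. Alice reads $sN$ signs $G_{t,i}$. She then sends the $N$ signs $C_t\prod_{i=1}^sG_{t,i}$.

For each $t$, the observations of Bob (including his own inputs) and of Willie have densities $1+C_t\xi_t$ and $1+C_t\xi'_t$ relative to their innocent laws, where
$$\xi_t=\varphi_f(Y^f_t)\prod_{i=1}^s u_r(X^r_{t,i}),\qquad\xi'_t=\psi_f(Z^f_t)\prod_{i=1}^s\psi_r(Z^r_{t,i}).$$
Thus $\mathbb E\xi_t^2=16\theta$ and $\mathbb E\xi_t'^2\le\theta/2$.

Let $L=\lceil e^{N\theta}\rceil$, and draw $L^2$ uniform words $C(w,l)$ with $w,l\le L$. Alice chooses $l$ uniformly and privately. By Lemma 1, the expected error probability is at most $4e^{-2N\theta}$.

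The products $\prod_{t\in T}\xi'_t$ over subsets $T$ are orthogonal. Given $w$, Willie's $\chi^2$-divergence is therefore at most
$$\sum_{T\ne\emptyset}(\theta/2)^{|T|}\Big(\frac1L\sum_l\prod_{t\in T}C_t(w,l)\Big)^2 ,$$
whose mean is at most $(1+\theta/2)^N/L\le e^{-N\theta/2}$. Choose a codebook for which the sum of error probability and divergence, averaged over $w$, is at most its expectation. Keep the better half of the messages.

If Willie is noisy only on the forward link, Bob uses this scheme during half of the block to deliver $\Omega(n)$ uniform signs. Alice multiplies her estimates of them by a codeword from Lemma 1 and sends the products. Uniform signs would produce exactly innocent inputs, so covertness follows from Lemma 2 and data processing. ∎

Theorems 2–4 prove Theorem 1(a).

## VI. Converse results

Write $U=(W,S)$. Every $\delta$-covert scheme satisfies
$$(1-P_{\rm err})\log M-\mathbb H_b(P_{\rm err})\le\mathbb I(W;B_n|S),\tag{1}$$
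$$\mathbb D(P_{\mathbf Z|U}\Vert\mathbf Q_0)=\mathbb D(P_{\mathbf Z}\Vert\mathbf Q_0)+\mathbb I(U;\mathbf Z)\le\delta+\log MK.\tag{2}$$
Inequality (2) is the resolvability constraint behind the key bound of [1].

On a quiet link, we now call any input other than $x_0$ a pulse. Let $q_x$ be the probability that Willie's estimate differs from $x_0$ on input $x$. If he is $\epsilon$-accurate, then $0<q_{x_0}\le\epsilon$, and $q_x\ge1-\epsilon$ for pulses. For $\epsilon\le1/4$, Pinsker's inequality gives $\delta\ge\frac12\sum_t\mathbb P(X_t\ne x_0)^2$. Consequently,
$$\tau:=\sum_t\mathbb E\,\mathbb D(P_{X_t}\Vert P_0)\le\lambda\sqrt{2n\delta}.\tag{3}$$

### A. One quiet link

**Theorem 5.** *There is $\epsilon_1>0$, depending only on the users' channels, such that the following holds for every $\delta$-covert scheme if Willie is $\epsilon_1$-accurate. If the forward link is quiet, then $\mathbb I(W;B_n|S)\le\tau_f$. If the return link is quiet, then*
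$$\mathbb I(W;B_n|S)\le(1-p^2)(\delta+\log MK)+p^{-3}\tau_r .$$

With feedback, $\mathbf Y^f$ given $\mathbf X^f$ no longer has the product law of the channel. The following comparison, proved in Appendix A, allows for this.

**Lemma 3.** *Let Willie be $\epsilon_1$-accurate. Let $(\mathbf X,\mathbf Y)$ have an arbitrary law, and generate $\mathbf Z$ from $\mathbf X$ through his forward channel. Then*
$$\mathbb D(P_{\mathbf Y}\Vert P_0^{\otimes n})\le(1-p^2)\,\mathbb D(P_{\mathbf Z}\Vert Q_0^{\otimes n})+p^{-3}\,\mathbb D\Big(P_{\mathbf Y|\mathbf X}\Big\Vert\prod_tP_{X_t}\Big).$$

*Proof of Theorem 5.* The first claim follows from the chain rule and convexity.

For the second, consider the system in which Alice's received symbols are replaced by i.i.d. symbols of law $P_0^r$. The divergence of the true law of $(U,A_n,B_n)$ from its law in this system is $\tau_r$. In the modified system, $B_n$ given $(U,\mathbf X^f)$ has law $P_{R_B}\times\prod_tP_{X^f_t}$. Data processing and the chain rule give
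$$\mathbb I(R_B;\mathbf X^f|U)+\Delta\le\tau_r,\qquad\Delta:=\mathbb D\Big(P_{\mathbf Y^f|\mathbf X^fUR_B}\Big\Vert\prod_tP_{X^f_t}\Big).$$
Applying Lemma 3 conditionally on $(U,R_B)$ yields
$$\mathbb I(W;B_n|S)\le\mathbb D(P_{\mathbf Y^f|UR_B}\Vert P_0^{\otimes n})\le(1-p^2)\big[\mathbb D(P_{\mathbf Z^f|U}\Vert Q_0^{\otimes n})+\mathbb I(R_B;\mathbf Z^f|U)\big]+p^{-3}\Delta .$$
Conclude with (2) and $\mathbb I(R_B;\mathbf Z^f|U)\le\mathbb I(R_B;\mathbf X^f|U)$. ∎

Together with (1) and (3), this proves Theorem 1(b) for $j=1$. The case $j=2$ is trivial. Taking $\tau_r=0$ gives the one-way column of Table I.

### B. Two quiet links

**Theorem 6.** *Let both links be quiet, and let Willie be $\epsilon$-accurate with $\epsilon\le1/4$ and*
$$\gamma:=(1-\epsilon)\log(1/\epsilon)-\log18\ \ge\ 32\lambda .$$
*Then every $\delta$-covert scheme satisfies*
$$\mathbb I(W;B_n|S)\le\frac{4\lambda}{\gamma}\,(\delta+\log M+\log K).$$

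Fix a value of $U$, and let $(A,B)=(A_n,B_n)$. Each view determines the inputs of its owner. Let $P_A^\circ$ and $P_B^\circ$ be the laws of the views when all received symbols are i.i.d. innocent outputs, and set
$$D_A=\mathbb D(P_A\Vert P_A^\circ),\quad D_B=\mathbb D(P_B\Vert P_B^\circ),\quad D_Z=\mathbb D(P_{\mathbf Z}\Vert\mathbf Q_0),\quad I=\mathbb I(A;B).$$
The *overlap* of two input sequences, or of the views that determine them, is the expected number of times at which both contain a pulse.

We use two lemmas, proved in Appendices B and C. The first says that two copies of a covert signal overlap only if they share much information. The second says that copies of the users share information only if their signals overlap.

**Lemma 4.** *Let $\mathbf X$ and $\mathbf X'$ be identically distributed inputs to a quiet link, each inducing the law $\hat Q$ at Willie. Their overlap $O$ satisfies*
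$$\gamma\,O\le2\,\mathbb I(\mathbf X;\mathbf X')+2\,\mathbb D(\hat Q\Vert Q_0^{\otimes n}).$$

Call $(A^1,\dots,A^k,B^1,\dots,B^l)$ a *$(k,l)$-coupling* if every pair $(A^i,B^{i'})$ has the law of $(A,B)$. Define its *deficit* as
$$\Phi=k\,\mathbb H(A)+l\,\mathbb H(B)-\mathbb H(A^1,\dots,A^k,B^1,\dots,B^l)-kl\,I .$$

**Lemma 5.** *Suppose that, in a $(k,l)$-coupling, every two copies of $A$ have overlap $O_A$ and every two copies of $B$ have overlap $O_B$. Then*
$$\Phi\ge k(l-1)D_A+l(k-1)D_B-\lambda\Big[l\tbinom k2O_A+k\tbinom l2O_B\Big].$$

*Proof of Theorem 6.*

*a) A coupling with nonpositive deficit.* We use the conditional copying of [17], as in the entropy proof of Sidorenko's inequality for the four-cycle [18]. Draw $B^1\sim P_B$, and draw $A^1,A^2$ independently from $P_{A|B}(\cdot|B^1)$. Let $B^2$ be a conditionally independent copy of $B^1$ given $(A^1,A^2)$. This is a $(2,2)$-coupling, and its entropy is
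$$2\,\mathbb H(A^1,A^2,B^1)-\mathbb H(A^1,A^2)\ge4\,\mathbb H(A,B)-2\,\mathbb H(B)-2\,\mathbb H(A).$$
Hence its deficit is at most zero.

*b) The maximum-entropy coupling.* The $(2,2)$-couplings form a nonempty compact convex set, on which entropy has a unique maximizer. We work with this maximizer, whose deficit is at most zero by a).

By uniqueness, it is invariant under exchanging $A^1$ and $A^2$. Making $A^1$ and $A^2$ conditionally independent given $(B^1,B^2)$, with the same conditional marginals, preserves the constraints and does not decrease entropy. They are therefore conditionally i.i.d. given $(B^1,B^2)$. Likewise, $B^1$ and $B^2$ are conditionally i.i.d. given $(A^1,A^2)$.

Let $O_A$ and $O_B$ be the two overlaps, and set $J_A=\mathbb I(A^1;A^2)$ and $J_B=\mathbb I(B^1;B^2)$.

*c) Adding copies.* Take $k$ conditionally i.i.d. copies of $A^1$ given $(B^1,B^2)$. This is a $(k,2)$-coupling with the same overlaps. Its deficit is $J_B+kg$, where $g=\mathbb I(A^1;B^1,B^2)-2I$.

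The case $k=2$ gives $J_B+2g\le0$, so the deficit for $k=4$ is at most $-J_B$. By Lemma 5,
$$J_B+4D_A+6D_B\le\lambda(12\,O_A+4\,O_B).$$
Adding the same inequality with the users exchanged gives
$$J_A+J_B+10(D_A+D_B)\le16\lambda(O_A+O_B).\tag{4}$$

*d) Conclusion.* Since $\mathbf Q_0$ is a product law, Willie's divergences on the two links sum to at most $D_Z$. Lemma 4 gives
$$\gamma(O_A+O_B)\le2(J_A+J_B+D_Z).\tag{5}$$
As $32\lambda/\gamma\le1$, inequalities (4) and (5) imply $D_B\le(4\lambda/\gamma)D_Z$. The law $P_B^\circ$ does not depend on $U$, so $\mathbb I(W;B_n|S)$ is at most the average of $D_B$ over $U$. Now apply (2). ∎

For $K=1$ and $P_{\rm err}\to0$, Theorem 6 and (1) give $\log M\le\delta/7+o(1)$, which is eventually less than $\log2$. This completes the proof of Theorem 1(b). They also show that long messages require $\log K\ge(\gamma/(4\lambda)-1-o(1))\log M$, however many rounds are used.

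### C. Wardens who are not noisy

The next lemma combines (2) with the key-agreement bound of [6], [7]. It holds for general alphabets and is proved in Appendix D. Let $\Omega_t$ consist of $W$ and Willie's observations up to time $t$, and let $F_t=(\Omega_t,B_t)$.

**Lemma 6.** *Suppose that $\mathbb D(P_\nu\Vert P_0)\le\eta\,\mathbb D(Q_\nu\Vert Q_0)$ for all input laws $\nu$ on the forward link. For a keyless $\delta$-covert scheme, let $d=\sum_t\mathbb D(P_{Y^f_t|F_{t-1}}\Vert P^f_0)$. Then*
$$\mathbb I(W;B_n)\le d\le\eta\Big(\delta+\log M+\sum_t\mathbb I(X^f_t;Y^f_t|Z^f_t,F_{t-1})+\sum_t\mathbb I(X^r_t;Y^r_t|Z^r_t)\Big).$$

In the setting of Theorem 1(c), $Z$ determines $P_X$ on both links, so both sums vanish. Bob's channel is then Willie's followed by a channel with entries at least $p$, so we may take $\eta=1-p$ (see Appendix A). With (1), this proves Theorem 1(c).

## VII. Extensions

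### A. Gaussian channels

Let both receivers have additive Gaussian noise of variance one. One link is busy with $\Pi=\mathcal N(0,\rho)$, and Willie observes its input without noise. The other is quiet with $x_0=0$, and Willie observes it in independent Gaussian noise of variance $\sigma^2>0$.

For fixed $\delta>0$, let $\mathsf C$ be the supremum of $\liminf\log M/\sqrt{n\delta}$ over keyless $\delta$-covert schemes with $P_{\rm err}\to0$. With an unlimited key, the corresponding quantity for the quiet link is $\sigma^2$, by the argument of [4].

**Theorem 7.** *(a) If the forward link is the busy one, then $\mathsf C=\rho\,\sigma^2$.*

*(b) If the return link is the busy one and $\sigma^2<1$, then*
$$\frac{\rho}{1+\rho-\sigma^2}\,\sigma^4\le\mathsf C\le\sigma^4 .$$

*Proof.* Write $\eta=\rho/(1+\rho)$.

*Converse.* On the quiet link, $\tau=\frac12\sum_t\mathbb EX_t^2$. Set $e=2\tau/(n\sigma^2)$. The Gaussian maximum-entropy bound and convexity give $\delta\ge\frac n2(e-\log(1+e))$. Hence $\tau\le(1+o(1))\sigma^2\sqrt{n\delta}$.

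We use the entropy contraction implied by the Gaussian logarithmic Sobolev inequality [19]. For every law $\nu$ and all $v,w>0$,
$$\mathbb D\big(\nu*\mathcal N(0,w)\,\Vert\,\mathcal N(0,v+w)\big)\le\frac v{v+w}\,\mathbb D\big(\nu\Vert\mathcal N(0,v)\big).$$

In case (a), Lemma 6 therefore applies with coefficient $\eta$. Its first sum vanishes and its second is at most $\tau$. With (1), this gives $\log M\le(1+o(1))\rho\tau+O(1)$.

In case (b), it applies with coefficient $\sigma^2$. The second sum vanishes, and the first is at most $\sum_t\mathbb I(X^f_t;Y^f_t|F_{t-1})=\tau-d$. Thus $(1+\sigma^2)d\le\sigma^2(\delta+\log M+\tau)$, and (1) gives $\log M\le(1+o(1))\sigma^2\tau+O(1)$.

*Random coding bounds.* Fix $\delta'<\delta$ and set $\alpha=2\sigma^2\sqrt{\delta'/n}$. All codebooks consist of independent uniform signs and have length $N=\Theta(n)$.

In each channel below, the rescaled output given a code letter is a finite mixture of standard Gaussians with means $O(\sqrt\alpha)$. The ratio $\Lambda$ of the conditional to the unconditional output density thus expands as $1+\sqrt\alpha\,\Sigma+O(\alpha)$ in every $L^q$, $q<\infty$. Let $v=\lim\mathbb E\Sigma^2$. Since $\Lambda$ has mean one under the product law, Taylor's formula for $\Lambda^{1+\theta}$ shows that the information density $\imath$ of a block satisfies
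$$\log\mathbb E\,e^{\theta\imath}=N\alpha\big(\theta(1+\theta)v/2+o(1)\big),\qquad-1<\theta\le1.\tag{6}$$
Taking $\theta$ small and negative shows that threshold decoding has error probability $e^{-\Omega(\sqrt n)}$ for up to $(1-\zeta)N\alpha v/2$ nats, for any fixed $\zeta>0$.

Let $\hat Q$ be Willie's law when the codeword index $J$ has law $\pi$, and let $\tilde Q$ be his law under i.i.d. letters. Averaging over the codebook, with Jensen's inequality as in [1, App. E], gives
$$\mathbb E\,\mathbb D(\hat Q\Vert\mathbf Q_0)\le\mathbb D(\tilde Q\Vert\mathbf Q_0)+\mathbb E\log\big(1+\pi(J)e^{\imath}\big).\tag{7}$$
By (6) and $\log(1+x)\le x^\theta/\theta$, the last term vanishes if $-\log\max\pi$ exceeds $N\alpha v/2$ by $\Omega(\sqrt n)$.

Finally, for a fixed bounded centered $X$ of variance $w$ and standard Gaussian $G$, we have [20]
$$\mathbb I(X;\sqrt\alpha X+G)=w\alpha/2-w^2\alpha^2/4+o(\alpha^2).\tag{8}$$

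*Achievability of (a).* Fix $0<\kappa<\rho$ and set $h^2=\rho/(1+\alpha+\kappa\alpha)$. Bob sends $\sqrt\alpha\,E_t$, with private uniform signs $E_t$. Alice uses code letters $(C_t,C'_t)$ and sends
$$X^f_{t+1}=h\big(C_tY^r_t+\sqrt{\kappa\alpha}\,C'_t\big).$$
Under i.i.d. letters, the signs $E_t$, $C_tE_t$ and $C'_t$ are independent, so Willie's two observations are independent. By (8), their divergences from the innocent laws are $\alpha^2/(4\sigma^4)+o(\alpha^2)$ and $o(\alpha^2)$. Hence $\mathbb D(\tilde Q\Vert\mathbf Q_0)\to\delta'$.

Willie does not know $E_t$, so for him $\Sigma=\sqrt\kappa\,C'_tX^f_{t+1}/h$ and $v=\kappa$. Bob knows $E_t$. He sees the mean $h\sqrt\alpha\,(C_tE_t+\sqrt\kappa\,C'_t)$ in noise of variance $1+h^2$, so for him $v=\eta(1+\kappa)$.

Since $\kappa<\rho$, we have $\kappa<\eta(1+\kappa)$. Choose $\log M=n\alpha\kappa'/2$ with $\kappa'$ strictly between these values. The expected error probability vanishes, and the expected divergence is at most $\delta'+o(1)$. By Markov's inequality, some code is reliable and $\delta$-covert. Let $\kappa\uparrow\rho$ and $\delta'\uparrow\delta$.

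*Achievability of (b).* During a fraction $\beta$ of the block, run the preceding scheme with the roles reversed and $\kappa=0$. Bob delivers a uniform index $J$ with $L$ values, where $\log L=(1-\zeta)\beta n\alpha\eta/2$. Willie's observation $Z'$ in this phase has expected divergence at most $\beta\delta'+o(1)$.

Because $\Sigma=0$ for Willie, $\chi^2(P_{Z'|J=i}\Vert\tilde Q)\le(1+O(\alpha^2))^n=O(1)$ for every $i$. Given $Z'$, call an index *heavy* if Alice's estimate $\hat J$ equals it with probability above $e^{\zeta\sqrt n}/L$. At most a fraction $e^{-\zeta\sqrt n}$ of the indices are heavy. By the Cauchy–Schwarz inequality, $J$ is heavy with probability $e^{-\Omega(\sqrt n)}$, and hence so is $\hat J$.

In the remaining time, Bob is innocent and Alice sends a word with letters $\pm\sqrt\alpha$, indexed by $(W,\hat J)$. Now $v=1$ for Bob and $v=\sigma^{-2}$ for Willie. Bob can decode $\log M=(1-\zeta)(1-\beta)n\alpha/2$ nats.

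Apply (7) conditionally on $Z'$. Averaged over the new codebook, $\imath$ is independent of $(\hat J,Z')$. Heavy indices therefore contribute at most $e^{-\Omega(\sqrt n)}\log(1+\mathbb Ee^{\imath})=o(1)$. The other indices contribute $o(1)$ for small $\zeta$, provided that
$$(1-\beta)+\beta\eta>(1-\beta)/\sigma^2 .$$
The total expected divergence is then at most $\delta'+o(1)$, and we select a code as before. The supremum of $(1-\beta)\sigma^2$ under this condition is the stated lower bound. ∎

### B. Remaining questions

We have not optimized the constants for discrete channels. For two quiet links, Theorem 6 covers only sufficiently accurate wardens and does not locate the boundary of keyless communication. The bounds of Theorem 7(b) differ at finite $\rho$. Finally, all our schemes rely on the independence of Willie's noise from that of the receivers.

## Appendix A. Proof of Lemma 3

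A channel with at least two outputs and all entries at least $p/2$ is a mixture, with weight $p$, of the channel with uniform output and another channel. By convexity, it contracts relative entropy by the factor $1-p$.

Let $T$ be the transition matrix from the input to Willie's estimate, and let $P$ be the matrix with rows $P_x$. As $\epsilon\to0$, $T$ tends to the identity. For a small enough $\epsilon_1\le1/4$, the matrix $T^{-1}P$ therefore has entries at least $p/2$, and its rows sum to one. Consequently, for every input law $\nu$,
$$\mathbb D(P_\nu\Vert P_0)\le(1-p)\,\mathbb D(Q_\nu\Vert Q_0).$$

For any output law $R$,
$$\mathbb D(R\Vert P_0)=\mathbb D(R\Vert P_\nu)+\mathbb D(P_\nu\Vert P_0)+\sum_y(R-P_\nu)(y)\log\frac{P_\nu(y)}{P_0(y)} .$$
The logarithm has modulus at most $\mathbb V(P_\nu,P_0)/p$. By Pinsker's inequality, the last sum is at most
$$p^{-1}\sqrt{\mathbb D(R\Vert P_\nu)\,\mathbb D(P_\nu\Vert P_0)}\le p\,\mathbb D(P_\nu\Vert P_0)+\frac{\mathbb D(R\Vert P_\nu)}{4p^3}.$$
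Since $p\le1/2$, we obtain
$$\mathbb D(R\Vert P_0)-\mathbb D(Q_\nu\Vert Q_0)\le-p^2\,\mathbb D(Q_\nu\Vert Q_0)+p^{-3}\,\mathbb D(R\Vert P_\nu).\tag{9}$$

Now replace the coordinates of $\mathbf Z$ by those of $\mathbf Y$ one at a time, as in [16]. With $V_t=(Y_{<t},Z_{>t})$,
$$\mathbb D(P_{\mathbf Y}\Vert P_0^{\otimes n})-\mathbb D(P_{\mathbf Z}\Vert Q_0^{\otimes n})=\sum_t\big[\mathbb D(P_{Y_t|V_t}\Vert P_0)-\mathbb D(P_{Z_t|V_t}\Vert Q_0)\big].$$
Apply (9) with $R=P_{Y_t|V_t}$ and $\nu=P_{X_t|V_t}$, for which $Q_\nu=P_{Z_t|V_t}$.

By convexity and the chain rule, $\sum_t\mathbb D(P_{Z_t|V_t}\Vert Q_0)\ge\mathbb D(P_{\mathbf Z}\Vert Q_0^{\otimes n})$. Because $\mathbf Y$ and $\mathbf Z$ are independent given $\mathbf X$, joint convexity bounds the average of $\mathbb D(R\Vert P_\nu)$ by $\mathbb D(P_{Y_t|\mathbf XY_{<t}}\Vert P_{X_t})$. These terms sum to $\mathbb D(P_{\mathbf Y|\mathbf X}\Vert\prod_tP_{X_t})$. ∎

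## Appendix B. Proof of Lemma 4

Pass $\mathbf X$ and $\mathbf X'$ through independent copies of Willie's channel, obtaining $\mathbf Z$ and $\mathbf Z'$. At each time, select one of the two outputs by a fair coin. Let $H_t$ indicate that Willie's estimate from the selected output differs from $x_0$.

Given the inputs, the $H_t$ are independent, with laws $T_{x,x'}=\mathrm{Bernoulli}((q_x+q_{x'})/2)$. Write $0$ for $x_0$. Data processing gives
$$\mathbb D(P_{\mathbf H}\Vert T_{0,0}^{\otimes n})\le2\,\mathbb D(\hat Q\Vert Q_0^{\otimes n})+\mathbb I(\mathbf Z;\mathbf Z')\le2\,\mathbb D(\hat Q\Vert Q_0^{\otimes n})+\mathbb I(\mathbf X;\mathbf X').$$
The left side equals $\sum_t\mathbb E\,\mathbb D(T_{X_t,X'_t}\Vert T_{0,0})-\mathbb I(\mathbf X,\mathbf X';\mathbf H)$. Moreover,
$$\mathbb I(\mathbf X,\mathbf X';\mathbf H)\le\mathbb I(\mathbf X;\mathbf X')+\mathbb I(\mathbf X;\mathbf H|\mathbf X')+\mathbb I(\mathbf X';\mathbf H|\mathbf X).$$
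We have $\mathbb I(\mathbf X;\mathbf H|\mathbf X')\le\sum_t\mathbb E\,\mathbb D(T_{X_t,X'_t}\Vert T_{0,X'_t})$, and symmetrically for the last term. Therefore
$$\sum_t\mathbb E\,\Gamma(X_t,X'_t)\le2\,\mathbb I(\mathbf X;\mathbf X')+2\,\mathbb D(\hat Q\Vert Q_0^{\otimes n}),$$
where
$$\Gamma(x,x')=\mathbb D(T_{x,x'}\Vert T_{0,0})-\mathbb D(T_{x,x'}\Vert T_{0,x'})-\mathbb D(T_{x,x'}\Vert T_{x,0}).$$

If either argument is $x_0$, then $\Gamma=0$. Otherwise, the first term is at least $(1-\epsilon)\log(1/\epsilon)-\log2$. The parameters of $T_{0,x'}$ and $T_{x,0}$ lie in $[1/3,2/3]$, so each remaining divergence is at most $\log3$. Hence $\Gamma\ge\gamma$ when both arguments are pulses. ∎

## Appendix C. Proof of Lemma 5

Let $\ell_x=P_x/P_0$, so that $\ell_{x_0}=1$ and $\ell_x\le e^\lambda$. Write $x_t(\cdot)$ and $y_t(\cdot)$ for the symbols sent and received in a view. The joint law of the views is $P_A^\circ(a)P_B^\circ(b)\mathcal L(a,b)$, where
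$$\mathcal L(a,b)=\prod_t\ell^f_{x_t(a)}(y_t(b))\,\ell^r_{x_t(b)}(y_t(a)).$$
In particular, $\mathbb E\log\mathcal L(A,B)=I+D_A+D_B$.

Consider an auxiliary system in which $k$ copies of Alice and $l$ copies of Bob run their strategies with independent seeds. At time $t$, each Bob independently receives $y$ with probability
$$P^f_0(y)\prod_{i=1}^k\ell^f_{x_t(a^i)}(y)\Big/N^f_t,$$
where $N^f_t$ is the normalizing constant. Each Alice receives from the Bobs in the same way. The law of all the views in this system is
$$R=\prod_iP_A^\circ(a^i)\prod_{i'}P_B^\circ(b^{i'})\prod_{i,i'}\mathcal L(a^i,b^{i'})\prod_t(N^f_t)^{-l}(N^r_t)^{-k}.$$

If $m$ of the inputs on a link at time $t$ are pulses, its normalizing constant equals one for $m\le1$ and is at most $e^{\lambda(m-1)}$ otherwise. Its logarithm is thus at most $\lambda\binom m2$.

The divergence of the given coupling from $R$ is nonnegative. We expand it using $-\mathbb E\log P_A^\circ(A)=\mathbb H(A)+D_A$ and the same identity for $B$. This gives
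$$0\le\Phi+kl\,I+kD_A+lD_B-kl(I+D_A+D_B)+\lambda\Big[l\tbinom k2O_A+k\tbinom l2O_B\Big],$$
which is the claim. ∎

## Appendix D. Proof of Lemma 6

The chain rule and convexity give $\mathbb I(W;B_n)\le d$. Applying the hypothesis conditionally on $F_{t-1}$ gives
$$d\le\eta\sum_t\big[\mathbb D(P_{Z^f_t|\Omega_{t-1}}\Vert Q^f_0)+\mathbb I(Z^f_t;B_{t-1}|\Omega_{t-1})\big].$$
By the chain rule and (2), the divergences sum to at most $\delta+\log M$.

To bound the remaining terms, follow $\Psi_t=\mathbb I(A_t;B_t|\Omega_t)$, which starts from $\Psi_0=0$. Deliver the four outputs of step $t$ in the following order.

1. The output $Z^f_t$ is generated from $(W,A_{t-1})$. Adding it to the conditioning lowers $\Psi$ by exactly $\mathbb I(Z^f_t;B_{t-1}|\Omega_{t-1})$.
2. Giving $Y^f_t$ to Bob raises $\Psi$ by $\mathbb I(X^f_t;Y^f_t|Z^f_t,F_{t-1})$.
3. The output $Z^r_t$ is generated from Bob's view. Adding it to the conditioning does not raise $\Psi$.
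4. Giving $Y^r_t$ to Alice raises $\Psi$ by at most $\mathbb I(X^r_t;Y^r_t|Z^r_t)$.

Summing over $t$ and using $\Psi_n\ge0$ completes the proof. ∎

## References

[1] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, vol. 62, no. 5, 2016; arXiv:1503.08778.

[2] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 9, 2013.

[3] P. H. Che, M. Bakshi, and S. Jaggi, "Reliable deniable communication: Hiding messages in noise," in *Proc. IEEE ISIT*, 2013.

[4] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.

[5] J. Hou and G. Kramer, "Effective secrecy: Reliability, confusion and stealth," in *Proc. IEEE ISIT*, 2014.

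[6] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, 1993.

[7] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography. I. Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, no. 4, 1993.

[8] M. Tahmasbi and M. R. Bloch, "Covert secret key generation with an active warden," arXiv:1901.02044.

[9] P.-H. Lin, C. R. Janda, and E. A. Jorswieck, "Stealthy secret key generation," arXiv:1702.03778.

[10] Y. Chen and M. Hayashi, "Adaptive coding for two-way wiretap channel under strong secrecy," arXiv:2406.16662.

[11] T. Erdoğan, T. Kann, A. Nosratinia, and M. Bloch, "Covert communication over physically-degraded alarm two-way channels," arXiv:2506.16581.

[12] H. ZivariFard, M. Bloch, and A. Nosratinia, "Keyless covert communication in the presence of non-causal channel state information," in *Proc. IEEE ITW*, 2019.

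[13] V. Vaikuntanathan and O. Zamir, "Undetectable conversations between AI agents via pseudorandom noise-resilient key exchange," preprint, 2026.

[14] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, no. 8, 1975.

[15] M. R. Bloch and S. Guha, "Optimal covert communications using pulse-position modulation," in *Proc. IEEE ISIT*, 2017.

[16] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, no. 3, 1978.

[17] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, vol. 44, no. 4, 1998.

[18] B. Szegedy, "An information theoretic approach to Sidorenko's conjecture," arXiv:1406.6738.

[19] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, no. 4, 1975.

[20] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.
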